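# Impulse Exploration for Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plevrakis and Hazan proved that an unknown linear dynamical system with a convex Lipschitz cost can be controlled in polynomial time with $n^3\sqrt T$-regret against disturbance-feedback-controllers, where $n$ is the total dimension of state and control. We give a short proof under the same assumptions, and improve the bound to $n\sqrt T$. An impulse of size $U$ costs $O(U)$ and reveals the response of the system to accuracy $O(1/U)$. One impulse of size $\sqrt T$ per control coordinate is therefore enough exploration, and online gradient descent does the rest.

## 1 Introduction

We revisit the problem of controlling a linear dynamical system whose matrices are hidden from the learner. The state $x_t\in\mathbb R^{d_x}$ follows
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad w_t\overset{iid}{\sim}N(0,I).$$
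At step $t$ the learner sees $x_t$, picks $u_t\in\mathbb R^{d_u}$, and pays $c(x_t,u_t)$ for a known convex function $c$. The benchmark is a class $\mathcal M$ of disturbance-feedback-controllers (DFCs), which play $u_t=\sum_{i=1}^HM^{[i-1]}w_{t-i}$. With $J(M)$ the long-run average expected cost of $M$, the regret is
$$R_T=\sum_{t=1}^Tc(x_t,u_t)-T\min_{M\in\mathcal M}J(M).$$
The main theorem of Plevrakis and Hazan [16] is that a polynomial-time algorithm attains $n^3\sqrt T$-regret, where $n=d_x+d_u$. We prove this guarantee with a different and simpler algorithm.

#### Back to explore-then-commit

Exploring with unit-size controls for $N$ steps costs order $N$ and gives accuracy $N^{-1/2}$, which leads to regret $T^{2/3}$. To do better, earlier proofs interleave exploration with exploitation, through barycentric spanners [16] or optimism [7]. We spend the exploration budget at once. Because the cost is Lipschitz, a single control of size $N$ also costs order $N$, but it gives accuracy $N^{-1}$. The regret becomes $N+T/N$.

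#### The role of the Lipschitz assumption

This argument needs $c$ to be Lipschitz on the whole space and the controls to be unconstrained. Both hold in the theorem of [16]. The algorithm of [16] has the further property that its states and controls stay polylogarithmic in $T$, whereas ours briefly reach order $\sqrt T$. For settings where this matters, Appendix A gives a second short proof that keeps the property. The main proof does not use it.

### 1.1 Statement of results

Let $C$ denote a polynomial in the parameters of the system and of the policy class.

**Theorem 1 (informal).** *Algorithm 1 runs in polynomial time. Started from $x_1=0$, with high probability it has $R_T\le\widetilde O(C)\cdot n\sqrt T$.*

The formal version, Theorem 2, is at least as strong as the theorem of [16] in every parameter, up to logarithmic factors. It also answers two questions raised there: the dimension dependence can be lowered, and a gradient-based algorithm suffices. We do not treat the separate bandit-feedback theorem of [16].

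### 1.2 Prior Work

**LQR:** For quadratic costs, $\sqrt T$-regret was obtained in [2], and in polynomial time in [10, 13].

**Convex costs:** DFCs, and gradient descent over them, come from [4]. For unknown systems, identification followed by gradient descent gives $T^{2/3}$-regret [12, 17], and our algorithm has the same two phases. The proof in [16] combines spanners, policy elimination, a coupling argument and covariance concentration. The simplest earlier proof we know is by Cassel, Cohen and Koren [7], who also allow stochastic costs (and adversarial ones in [8]). It uses a nonconvex optimistic objective, two least-squares estimators and two levels of epochs. Our main proof has no adaptive exploration and no epochs, and it never evaluates a policy on an estimated system.

**Linear system identification:** Chen and Hazan [9] identify a system by injecting large multiples of the basis vectors, in order to find a stabilizing controller. Their regret for general convex costs is of order $T^{2/3}$. We use the same experiment. What we add is the observation that, at scale $\sqrt T$, it removes the exploration problem for Lipschitz costs. Estimating the disturbances by least-squares residuals is an idea of [16], and we reprove that step in Lemma 5.

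**Memory and delay:** Rewriting a loss with memory as a delayed linear loss appears in [14, 3]. We handle the delay by interleaving copies [19] of online gradient descent [20].

### 1.3 Paper Organization

Section 2 fixes the setting, and Section 3 shows the idea for $A_*=0$. Section 4 contains the algorithm and the entire proof. Section 5 gives extensions.

## 2 Notation, assumptions and policy class

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and a semicolon for vertical stacking. Let $z_t=(x_t;u_t)$ and $\Theta_*=(A_*\ B_*)$. Controls, disturbances and their estimates are zero at times $t\le0$. We write $[v]_R$ for the projection of $v$ onto the ball of radius $R$ about the origin. This projection does not increase the distance to any point of the ball.

The assumptions are those of [16], with known $\kappa,\beta,G\ge1$ and $\gamma\in(0,1]$.

**Assumption 1.** $A_*=S\Lambda S^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|S\|,\|S^{-1}\|\le\kappa$. In particular, $\|A_*^i\|\le\kappa^2(1-\gamma)^i$.

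**Assumption 2.** $\|B_*\|\le\beta$.

**Assumption 3.** The cost $c$ is convex and $1$-Lipschitz, and its values and subgradients can be queried.

The policy class is
$$\mathcal M=\Big\{M=(M^{[0]}\cdots M^{[H-1]})\ :\ \sum_i\|M^{[i]}\|\le G\Big\}.$$
Policy $M$ plays $M\eta_t$, where $\eta_t=(w_{t-1};\dots;w_{t-H})$. Let $M_*$ minimize $J$ over $\mathcal M$, and let $J_*=J(M_*)$.

The initial state $x_1$ is any fixed vector. Given a failure probability $\delta\in(0,1)$, set
$$a=\frac{\kappa^2}{\gamma},\qquad b=2a\beta,\qquad Q=\frac{4nTbG(1+\|x_1\|)}{\delta},$$
$$\rho=10\sqrt{n\log Q},\qquad m=1+\Big\lceil\frac{3\log Q}{\gamma}\Big\rceil.$$
Then $\sum_{i\ge0}\|A_*^i\|\le a$, $Q\ge16$ and $(1-\gamma)^{m-1}\le Q^{-3}$. The notation $\widetilde O$ hides powers of $\log Q$.

We use two standard probabilistic facts.

**Fact 1** ([6, Theorem 5.6], [18, Theorem 7.3.1]). *If $\xi$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\Pr[f(\xi)>\mathbb Ef(\xi)+Lr]\le e^{-r^2/2}$ for $r\ge0$. A $k\times l$ standard Gaussian matrix has expected norm at most $\sqrt k+\sqrt l$.*

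**Fact 2** ([1, Theorem 1]). *Let $(\mathcal F_t)$ be a filtration. Let $z_t$ be $\mathcal F_{t-1}$-measurable, and let $\xi_t$ be $\mathcal F_t$-measurable with law $N(0,1)$ given $\mathcal F_{t-1}$. Fix $V_0\succ0$ and put $V_t=V_0+\sum_{s\le t}z_sz_s^\top$. With probability at least $1-\delta'$, for all $t$,*
$$\Big\|V_t^{-1/2}\sum_{s\le t}\xi_sz_s\Big\|^2\le\log\frac{\det V_t}{\det V_0}+2\log\frac1{\delta'}.$$

## 3 Warmup: $A_*=0$ and the price of an impulse

Suppose that $x_{t+1}=B_*u_t+w_t$, that step $t$ costs $c(x_{t+1})$, and that the benchmark is the best constant control in the unit ball. Unlike in the warmup problem of [16], only the benchmark is constrained.

Play $Ue_1,\dots,Ue_{d_u}$. The observed states, divided by $U$, are the columns of $\widehat B=B_*+W/U$, where $W$ is a standard Gaussian matrix. Then commit to the minimizer of $\mathbb E_w\,c(\widehat Bu+w)$ over the unit ball.

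Each impulse has expected regret at most $\beta(U+1)$. On the unit ball, the estimated and true objectives differ by at most $\|W\|/U$. So the expected regret is at most
$$d_u\beta(U+1)+2T\sqrt{2n}/U,$$
which is $O(\beta n\sqrt T)$ for $U=\sqrt T$.

## 4 General case for known cost function

### 4.1 Impulse responses

Define $\Gamma_0=(0;I)$ and $\Gamma_i=(A_*^{i-1}B_*;0)$ for $i\ge1$, so that $\sum_i\|\Gamma_i\|\le1+a\beta\le b$. Unrolling the dynamics gives
$$z_t=(y_t;0)+\sum_{i\ge0}\Gamma_iu_{t-i},\qquad y_t=A_*^{t-1}x_1+\sum_{i\ge1}A_*^{i-1}w_{t-i}.\tag{1}$$
The sequence $y_t$ does not depend on the controls.

Let $g_t$ be a subgradient of $c$ at the learner's pair $z_t$, with $g_t=0$ for $t>T$. Set
$$h_t=\sum_{i\ge0}\Gamma_i^\top g_{t+i},\qquad\text{so that }\|h_t\|\le b.$$
Let $z_t^*$ be the trajectory under the controls $u_t^*=M_*\eta_t$, with the same initial state and disturbances. Convexity and (1) give
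$$\sum_{t=1}^T\big(c(z_t)-c(z_t^*)\big)\le\sum_{t=1}^T\langle g_t,z_t-z_t^*\rangle=\sum_{t=1}^T\langle h_t,u_t-u_t^*\rangle.\tag{2}$$
The right side is the regret of an online linear problem. To run gradient descent on it, we need estimates of the $\Gamma_i$ and of the disturbances.

### 4.2 Algorithm and main result

> **Algorithm 1: Impulse Exploration for Control**
>
> Set $T_0=(d_u+1)m$ and $\lambda=G\sqrt{mn}/(b\rho\sqrt{HT})$.
>
> **Disturbance estimates (every step).** After observing $x_{t+1}$, compute
> $$V_t=Q^{-2}I+\sum_{s\le t}z_sz_s^\top,\qquad\widehat\Theta_t=\Big(\sum_{s\le t}x_{s+1}z_s^\top\Big)V_t^{-1},\qquad\widehat w_t=[x_{t+1}-\widehat\Theta_tz_t]_\rho.$$
> Write $\widehat\eta_t=(\widehat w_{t-1};\dots;\widehat w_{t-H})$.
>
> **Impulses ($t\le T_0$).** Play $u_{jm}=\sqrt T\,e_j$ for $j=1,\dots,d_u$, and $u_t=0$ at all other steps. For $|i|<m$, form the matrix
> $$X_i=(x_{m+i}\ \ x_{2m+i}\ \cdots\ x_{d_um+i}).$$
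> Set $\widehat\Gamma_0=\Gamma_0$, $\ \widehat\Gamma_i=(X_i/\sqrt T;0)$ for $1\le i<m$, and $\widehat\Gamma_i=0$ for $i\ge m$.
>
> **Gradient descent ($t>T_0$).** Play $u_t=M_t\widehat\eta_t$, where $M_{T_0+1}=\dots=M_{T_0+m}=0$ and
> $$M_{t+m}=\Pi_{\mathcal M}\big(M_t-\lambda\,\widehat h_t\widehat\eta_t^\top\big),\qquad\widehat h_t=\Big[\sum_{i=0}^{m-1}\widehat\Gamma_i^\top g_{t+i}\Big]_b.$$

Here $\Pi_{\mathcal M}$ is the projection in Frobenius norm. The vector $\widehat h_t$ is known after step $t+m-1$, in time for its use.

**Theorem 2.** *For all $T,H\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le6(m+H)\,bG\rho^2\sqrt T+a\|x_1\|.$$
*In particular, for $H=\widetilde O(\gamma^{-1})$ as in [16],*
$$R_T\le\widetilde O(\kappa^2\beta\gamma^{-2}G)\cdot n\sqrt T+\kappa^2\gamma^{-1}\|x_1\|.$$

For comparison, Theorem 14 of [16] assumes $\|x_1\|\le\widetilde O(\kappa^2\beta\gamma^{-1/2})\sqrt{d_x}$, accurate initial estimates of $\Theta_*$, and a lower bound on $T$. For $\delta=1/\mathrm{poly}(T)$ it gives
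$$R_T\le\widetilde O(\kappa^2\beta\gamma^{-2}G)\cdot d_xd_u\,n\sqrt T+\widetilde O(\kappa^8\beta^2\gamma^{-5}G)\cdot n^{6.5}.$$
Theorem 2 implies this bound term by term. It needs no initial estimates, so it also covers the case $x_1=0$ treated in their Corollary 15. (That corollary prints a different leading constant, without $G$. We compare with the constant of the theorem from which it is deduced.)

### 4.3 Proof: the key steps

For $|k|<m$, let $W_k=(w_{m+k}\ \ w_{2m+k}\ \cdots\ w_{d_um+k})$. Let $\mathcal E$ be the event that $\|w_t\|\le\rho$ for all $t\le T$ and, if $T>T_0$, that $\|W_k\|\le\rho$ for all $|k|<m$. This involves at most $3T$ Gaussian matrices, each of expected norm at most $\rho/2$. By Fact 1, $\mathcal E$ fails with probability at most $3Te^{-\rho^2/8}\le1/Q$.

In both phases $\|u_t\|\le G\rho\sqrt T$. So on $\mathcal E$, equation (1) gives the crude bound
$$\|z_t\|\le a(\|x_1\|+\rho)+bG\rho\sqrt T\le\frac{Q\rho}{2n}\le Q^2.\tag{3}$$

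#### The impulses identify the response

**Lemma 3.** *On $\mathcal E$, if $T>T_0$, then $\sum_{i\ge0}\|\widehat\Gamma_i-\Gamma_i\|\le mb\rho/\sqrt T$.*

*Proof.* For $-m<k<m-1$, the dynamics read
$$X_{k+1}=A_*X_k+W_k+\mathbf 1_{k=0}\sqrt T\,B_*.$$
Hence, for $1\le i<m$,
$$X_i-\sqrt T\,A_*^{i-1}B_*=\sum_{k=1-m}^{i-1}A_*^{i-1-k}W_k+A_*^{i+m-1}X_{1-m}.$$
The sum has norm at most $a\rho$. By (3), the last term has norm at most $\kappa^2Q^{-3}\sqrt{d_u}\,Q^2\le1$. Thus $\|\widehat\Gamma_i-\Gamma_i\|\le(a\rho+1)/\sqrt T\le b\rho/\sqrt T$. The indices $i\ge m$ contribute at most $a\beta Q^{-3}\le1/\sqrt T$ in total. ∎

#### Gradient descent competes with the best policy

**Lemma 4.** *On $\mathcal E$,*
$$\sum_{t=1}^T\big(c(z_t)-c(z_t^*)\big)\le\big(4m+\sqrt{mH}\big)\,bG\rho^2\sqrt T+bG\sum_{t=1}^T\|\widehat w_t-w_t\|.$$

*Proof.* We bound the right side of (2). We use $\sqrt n\le\rho$, and that $\|M\eta_t\|,\|M\widehat\eta_t\|\le G\rho$ for every $M\in\mathcal M$.

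The first phase has $\min(T,T_0)\le\sqrt{nmT}$ steps. It contributes at most
$$b\big(d_u\sqrt T+G\rho\sqrt{nmT}\big)\le2m\,bG\rho^2\sqrt T.$$
For $t>T_0$, write
$$\langle h_t,u_t-u_t^*\rangle=\langle h_t,M_*(\widehat\eta_t-\eta_t)\rangle+\langle h_t-\widehat h_t,(M_t-M_*)\widehat\eta_t\rangle+\langle\widehat h_t\widehat\eta_t^\top,M_t-M_*\rangle.$$

The first terms sum to at most $bG\sum_t\|\widehat w_t-w_t\|$.

By Lemma 3, $\|h_t-\widehat h_t\|\le mb\rho/\sqrt T$. So the second terms sum to at most $2m\,bG\rho^2\sqrt T$.

For the third terms, note that $\|\widehat h_t\widehat\eta_t^\top\|_F\le b\rho\sqrt H$. Since projection is nonexpansive,
$$\langle\widehat h_t\widehat\eta_t^\top,M_t-M_*\rangle\le\frac{\|M_t-M_*\|_F^2-\|M_{t+m}-M_*\|_F^2}{2\lambda}+\frac\lambda2b^2\rho^2H.$$
This telescopes along each residue class modulo $m$. As $\|M_*\|_F^2\le nG^2$, the sum is at most
$$\frac{mnG^2}{2\lambda}+\frac\lambda2b^2\rho^2HT=bG\rho\sqrt{mnHT}\le\sqrt{mH}\,bG\rho^2\sqrt T.\qquad∎$$

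#### The residuals track the disturbances

**Lemma 5.** *For any learner, the following holds with probability at least $1-1/Q$. If $\|w_t\|\le\rho$ and $\|z_t\|\le Q^2$ for all $t\le T$, then*
$$\frac{\det V_T}{\det V_0}\le Q^{7n},\qquad\max_{t\le T}\|(\widehat\Theta_t-\Theta_*)V_t^{1/2}\|\le\rho,\qquad\sum_{t=1}^T\|\widehat w_t-w_t\|\le\rho^2\sqrt T.$$

*Proof.* The determinant ratio is at most $(1+TQ^6)^n\le Q^{7n}$.

Let $N_t=\sum_{s\le t}w_sz_s^\top$. Take a $\frac12$-net of the unit sphere of $\mathbb R^{d_x}$ with at most $5^{d_x}$ points. For each $v$ in the net, apply Fact 2 with $\xi_s=v^\top w_s$ and $\delta'=Q^{-n}$. The total failure probability is at most $1/Q$. Outside this failure event,
$$\|N_tV_t^{-1/2}\|\le2\max_v\|v^\top N_tV_t^{-1/2}\|\le6\sqrt{n\log Q}.$$
Now $(\widehat\Theta_t-\Theta_*)V_t^{1/2}=(N_t-Q^{-2}\Theta_*)V_t^{-1/2}$, and both $\|\Theta_*\|$ and $\|V_t^{-1/2}\|$ are at most $Q$. So this matrix has norm at most $6\sqrt{n\log Q}+1\le\rho$.

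Finally, by the matrix determinant lemma,
$$\|\widehat w_t-w_t\|^2\le\|(\widehat\Theta_t-\Theta_*)z_t\|^2\le\rho^2z_t^\top V_t^{-1}z_t=\rho^2\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le\rho^2\log\frac{\det V_t}{\det V_{t-1}}.$$
These terms sum to at most $7\rho^2n\log Q\le\rho^4$, and Cauchy–Schwarz gives the last claim. ∎

#### The cost of the best policy concentrates

**Lemma 6.** *With probability at least $1-1/Q$,*
$$\sum_{t=1}^Tc(z_t^*)\le TJ_*+bG\rho\sqrt T+a\|x_1\|.$$

*Proof.* By (1), $z_t^*=(A_*^{t-1}x_1;0)+\sum_{i=1}^{t-1}\Phi_i^*w_{t-i}$, where
$$\Phi_i^*=(A_*^{i-1};0)+\sum_{j=1}^{\min(i,H)}\Gamma_{i-j}M_*^{[j-1]},\qquad\sum_{i\ge1}\|\Phi_i^*\|\le a+bG\le2bG.$$
Let $J_k=\mathbb E\,c(\sum_{i=1}^k\Phi_i^*\xi_i)$ for independent standard Gaussians $\xi_i$. By Jensen's inequality, $J_k$ is nondecreasing in $k$. Also $|\mathbb Ec(z_t^*)-J_{t-1}|\le\|A_*^{t-1}x_1\|$. Hence $J_k$ increases to $J_*$, and $\mathbb E\sum_tc(z_t^*)\le TJ_*+a\|x_1\|$.

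Replacing the disturbances $w$ by $w'$ changes $\sum_tc(z_t^*)$ by at most $2bG\sum_t\|w_t-w_t'\|$. So this sum is a $2bG\sqrt T$-Lipschitz function of $(w_1,\dots,w_T)$. Apply Fact 1 with $r=\rho/2$. ∎

**Proof of Theorem 2.** The event $\mathcal E$ and the events of Lemmas 5 and 6 hold together with probability at least $1-3/Q\ge1-\delta$. By (3), the hypothesis of Lemma 5 is then met. Combining Lemmas 4, 5 and 6,
$$R_T\le\big(4m+\sqrt{mH}+2\big)\,bG\rho^2\sqrt T+a\|x_1\|.$$
The factor in parentheses is at most $6(m+H)$. ∎

### 4.4 Polynomial running time

Each step takes one subgradient query, elementary matrix operations, and one projection onto $\mathcal M$. To project, compute the singular values $\sigma_{ij}$ of each block $i$. The nearest matrix of norm at most $r_i$ is obtained by capping these values at $r_i$. The best caps minimize $\sum_{i,j}(\sigma_{ij}-r_i)_+^2$ subject to $r_i\ge0$ and $\sum_ir_i\le G$, which is a convex quadratic program. So a step takes time $\mathrm{poly}(n,m,H)$.

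## 5 Extensions

**Adversarial disturbances and costs:** Let $x_1=0$, let the disturbances be arbitrary with $\|w_t\|\le1$, and let the costs $c_t$ be arbitrary convex $1$-Lipschitz functions, each revealed after its step. Following the "nature's $y$'s" idea of [17], use the signal $v_t=y_{t+1}$, which has norm at most $a$. Since $w_t=v_t-A_*v_{t-1}$, every policy in $\mathcal M$ is a DFC in the signal $v$, with memory $H+1$ and norm bound $2\kappa^2G$.

Run Algorithm 1 with these values as $H$ and $G$, with $\rho=a\sqrt n$, and with $\widehat w_t$ replaced by
$$\widehat v_t=\Big[x_{t+1}-T^{-1/2}\sum_{i=1}^{m-1}X_iu_{t+1-i}\Big]_\rho.$$
These estimates are needed only after the first phase. Now $\mathcal E$ and (3) always hold, and the deterministic proofs of Lemmas 3 and 4 apply unchanged, with $v$ as the signal in Lemma 4. For $T>T_0$, Lemma 3 gives
$$\sum_t\|\widehat v_t-v_t\|\le\frac{mb\rho}{\sqrt T}\sum_t\|u_t\|\le2m\,bG\rho^2\sqrt T.$$
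So the learner's total cost exceeds that of every policy in $\mathcal M$ by at most $\widetilde O(C)\,n\sqrt T$. This answers the question of [16] about nonstochastic control when the costs are globally Lipschitz. It does not cover the quadratically growing costs allowed in [12].

**Unstable systems:** Let $x_1=0$. Suppose the learner is given $K_0$ with $\|K_0\|\le\kappa$ such that $A_*+B_*K_0$ satisfies Assumption 1, and the benchmark plays $Kx_t+M\eta_t$ for another such $K$. As in [16], substitute $u=K_0x+u'$. This gives a stable system with a $(1+\kappa)$-Lipschitz cost. The benchmark's $u_t'$ is linear in the past disturbances. Its coefficient norms sum to at most $3\kappa bG$ and decay geometrically after lag $H$, so truncating at lag $H+O(m)$ changes its average cost by at most $1/T$. Theorem 2 then gives regret $\widetilde O(C)\,n\sqrt T$.

## 6 Summary and open questions

For Lipschitz convex costs, $d_u$ impulses followed by gradient descent give $n\sqrt T$-regret. Two questions remain when the controls must stay bounded. Can the $n^2$ of Appendix A be reduced to $n$ in polynomial time? Is $\sqrt T$-regret still possible with adversarial disturbances?

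## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
2. Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT 2011.
3. M. Abdullah, G. Iosifidis, S. E. Elayoubi, T. Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302.
4. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML 2019.
5. J. Anderson, J. Doyle, S. Low, N. Matni. System level synthesis. Annual Reviews in Control, 2019.
6. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
7. A. Cassel, A. Cohen, T. Koren. Efficient online linear control with stochastic convex costs and unknown dynamics. COLT 2022. arXiv:2203.01170.
8. A. Cassel, A. Cohen, T. Koren. Rate-optimal online convex optimization in adaptive linear control. NeurIPS 2022. arXiv:2206.01426.
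9. X. Chen, E. Hazan. Black-box control for linear dynamical systems. COLT 2021. arXiv:2007.06650.
10. A. Cohen, T. Koren, Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML 2019.
11. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT 2008.
12. E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT 2020. arXiv:1911.12178.
13. H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS 2019.
14. N. Mhaisen, G. Iosifidis. Optimistic online non-stochastic control via FTRL. arXiv:2404.03309.
15. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optimization, 2009.
16. O. Plevrakis, E. Hazan. Geometric exploration for online control. NeurIPS 2020. Numbering follows arXiv:2010.13178.
17. M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT 2020.
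18. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
19. M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Information Theory, 2002.
20. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## Appendix A: Bounded states and controls

**Theorem 7.** *Let $x_1=0$, $H=\widetilde O(\gamma^{-1})$ and $Z=2bG\rho$. Algorithm 2 runs in time $\mathrm{poly}(Q)$. With probability at least $1-\delta$, it keeps $\|z_t\|\le Z$ for all $t\le T$ and satisfies*
$$R_T\le\widetilde O(\kappa^2\beta\gamma^{-3/2}G)\cdot n^2\sqrt T+\widetilde O(\kappa^6\beta\gamma^{-4}G)\cdot n^{4.5}.$$

Since $n\le2d_xd_u$, this is also within the bound of [16]. The algorithm is optimistic, with the largest-entry bonus of [11, 7] and determinant doubling as in [2]. Unlike [7], it optimizes over closed-loop responses, as in system level synthesis [5], and penalizes their violation of the dynamics. One regression then suffices, and optimism follows from the triangle inequality.

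### A.1 Algorithm

Set $p=H+2m$, $\ell=\rho/\sqrt n$, $\mu=2a\ell$ and $\alpha=\mu\rho n\sqrt p$. A *plan* is a matrix $\Phi=(\Phi_1\cdots\Phi_p)$ with blocks $\Phi_i=(\Phi_i^x;\Phi_i^u)\in\mathbb R^{n\times d_x}$ such that
$$\Phi_1^x=I,\qquad\sum_i\|\Phi_i^x\|\le bG,\qquad\sum_i\|\Phi_i^u\|\le G.$$
With $\xi$ a standard Gaussian vector, define its defect and its penalized cost by
$$D(\Phi\,|\,\Theta)=\Theta\Phi-(\Phi_2^x\cdots\Phi_p^x\ \ 0),\qquad\mathcal C(\Phi\,|\,\Theta)=\mathbb Ec(\Phi\xi)+\mu\|D(\Phi\,|\,\Theta)\|_F.$$
Write $\|\cdot\|_{\max}$ for the largest absolute entry.

> **Algorithm 2: Optimistic Plans**
>
> Compute $V_t,\widehat\Theta_t,\widehat w_t$ as in Algorithm 1, and proceed in epochs. An epoch starting at time $s$ fixes $V=V_{s-1}$ and $\widehat\Theta=\widehat\Theta_{s-1}$. It ends at the first $s'$ with $\sum_{t=s}^{s'}\|V^{-1/2}z_t\|^2>1$, or at $s'=T$.
>
> If $\lambda_{\min}(V)<9\alpha^2$, play independent controls $u_t\sim N(0,I)$ throughout the epoch.
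>
> Otherwise, find a plan $\Phi$ that minimizes $\mathcal C(\Phi\,|\,\widehat\Theta)-\alpha\|V^{-1/2}\Phi\|_{\max}$ to within $1/T$, and play $u_t=\sum_i\Phi_i^u\widehat w_{t-i}$.

### A.2 Proof

We work on the event that all disturbances and random controls have norm at most $\rho$ and that Lemma 5 holds. Then (1) gives $\|z_t\|\le Z\le Q^2$. Since $J_*\ge J_0=c(0)$, each step has regret at most $Z$. Each epoch but the last at least doubles $\det V_t$, because $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$. So there are at most $1+7n\log_2Q\le\rho^2$ epochs.

**Random epochs are short.** Let $v$ be a unit eigenvector for $\lambda_{\min}(V)$. The stopping rule gives $\sum_{t=s}^{s'-1}\langle v,z_t\rangle^2\le9\alpha^2$. Under random controls, for $t>s$, the variable $\langle v,z_t\rangle$ is Gaussian with variance $1$ given $z_1,\dots,z_{t-1}$. So $e^{-\langle v,z_t\rangle^2}$ has conditional mean at most $3^{-1/2}$. By Markov's inequality, the epoch exceeds $k+1$ steps with probability at most $e^{9\alpha^2}3^{-k/2}$. Taking $k=\lceil20\alpha^2\rceil$, it lasts at most $22\alpha^2$ steps, except with probability $e^{-\alpha^2}\le Q^{-12}$.

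**Optimism.** The matrices of Lemma 6 form a plan $\Phi^*=(\Phi_1^*\cdots\Phi_p^*)$. They satisfy $\Phi_{i+1}^{*x}=\Theta_*\Phi_i^*$, so the defect under $\Theta_*$ vanishes except for its last block, $A_*^{2m}\Phi_{H+1}^{*x}$. Hence
$$\mathcal C(\Phi^*\,|\,\Theta_*)\le J_p+\mu\sqrt n\,\kappa^2Q^{-6}bG\le J_*+1/T.$$
For every plan $\Phi$, Lemma 5 gives
$$|\mathcal C(\Phi\,|\,\widehat\Theta)-\mathcal C(\Phi\,|\,\Theta_*)|\le\mu\rho\|V^{-1/2}\Phi\|_F\le\alpha\|V^{-1/2}\Phi\|_{\max}.$$
So the chosen plan has $\mathcal C(\Phi\,|\,\Theta_*)-2\alpha\|V^{-1/2}\Phi\|_{\max}\le J_*+2/T$.

Put $D=D(\Phi\,|\,\Theta_*)$ and $f(z)=c(z)-3\alpha\|V^{-1/2}z\|$. The function $f$ is $2$-Lipschitz because $V\succeq9\alpha^2I$. Looking at a single coordinate shows that $\mathbb E\|V^{-1/2}\Phi\xi\|\ge\sqrt{2/\pi}\,\|V^{-1/2}\Phi\|_{\max}$. Therefore
$$\mathbb Ef(\Phi\xi)+\mu\|D\|_F\le J_*+2/T.\tag{4}$$

**Tracking the plan.** Let $\tau=s'-s+1$, $\mathcal I=\{s+p,\dots,s'-1\}$ and $\varepsilon=\sum_{t=s}^{s'}\|\widehat w_t-w_t\|$. Put $\omega_t=(w_{t-1};\dots;w_{t-p})$ and $\bar z_t=(\bar x_t;\bar u_t)=\Phi\omega_t$, so that $\|\bar z_t\|\le Z$. The definition of $D$ gives $\bar x_{t+1}=\Theta_*\bar z_t+w_t-D\omega_t$, and so
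$$x_{t+1}-\bar x_{t+1}=A_*(x_t-\bar x_t)+B_*(u_t-\bar u_t)+D\omega_t.$$
Also $\sum_{\mathcal I}\|u_t-\bar u_t\|\le G\varepsilon$. Unrolling from time $s+p$ gives
$$\sum_{t\in\mathcal I}\|z_t-\bar z_t\|\le2aZ+bG\varepsilon+a\sum_{t\in\mathcal I}\|D\omega_t\|.\tag{5}$$

The matrices $\Phi$ and $V$ are determined before $w_s,w_{s+1},\dots$ are drawn. For fixed $s,s'$, the sum $\sum_{\mathcal I}f(\bar z_t)$ is $4bG\sqrt\tau$-Lipschitz in these disturbances, as in Lemma 6. Apply Fact 1 conditionally with $r=\ell/2$, and take a union bound over the pairs $(s,s')$ and $(s,t)$. Except with probability $2T^2Q^{-12}$, every planning epoch has
$$\sum_{t\in\mathcal I}f(\bar z_t)\le|\mathcal I|\,\mathbb Ef(\Phi\xi)+2bG\ell\sqrt\tau,\qquad\|D\omega_t\|\le\ell\|D\|_F\quad(t\in\mathcal I).$$
The stopping rule gives $\sum_{\mathcal I}\|V^{-1/2}z_t\|\le\sqrt\tau$. Combining these bounds with (4), (5) and $\mu=2a\ell$,
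$$\sum_{t\in\mathcal I}\big(c(z_t)-J_*\big)\le(3\alpha+2bG\ell)\sqrt\tau+2bG\varepsilon+4aZ+2.$$

**Summing.** At most $p+1$ steps of the epoch lie outside $\mathcal I$. So an epoch of either kind has regret at most $(3\alpha+2bG\ell)\sqrt\tau+2bG\varepsilon+22\alpha^2Z$. By Cauchy–Schwarz and Lemma 5,
$$R_T\le(3\alpha\rho+4bG\rho^2)\sqrt T+22\alpha^2\rho^2Z,$$
which is the claimed bound.

**Running time.** The planning objective is the minimum of $2npd_x$ convex functions, one for each entry of $V^{-1/2}\Phi$ and each sign. Projection onto the set of plans works as in Section 4.4, and sampling $\xi$ gives unbiased subgradients.

After $N$ steps, projected stochastic gradient descent has expected error at most $RB/\sqrt N$, where $R$ is the diameter and $B^2$ bounds the second moment of the subgradients [15]. Both are $\mathrm{poly}(Q)$, since $\|\widehat\Theta\|\le b+1$ in a planning epoch. Run it on each convex function, and compare the outputs by sample averages. By the Markov and Chebyshev inequalities, $\mathrm{poly}(Q)$ samples give accuracy $1/T$, except with probability $Q^{-2}$ per epoch.

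All the failure probabilities in this appendix sum to at most $3/Q\le\delta$. ∎
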